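# THE COST OF SAVING HYPERBOLIC ROTATIONS IN HYPERBOLIC QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic QR method of Bojanczyk, Higham, and Patel eliminates $q$ rows against a triangular matrix of order $n$ using $n$ hyperbolic rotations. For $q<n$ fewer rotations suffice, and we ask what it costs to save $d$ of them, where $1\le d\le n-q$. Cost is the number of parameters in a product of hyperbolic rotations and Householder or Givens transformations, and the standard method has cost $nq$. For almost every input the extra cost is at least $\max(d,(q+d)/2)$, which is sharp for $q=1$. If the transformations are nonoverlapping, as the original error analysis requires, then the least extra cost is exactly $qd$ for almost every input. With overlap, an extra cost of $(q+d)\sqrt{2q}$ always suffices. We prove that the square root is necessary in the worst case when the tangents of the hyperbolic rotations are bounded by a fixed multiple of the relative size of the eliminated block. For such methods and $d\ge q$, the optimal worst-case extra cost lies between $d\sqrt q/8$ and $3d\sqrt q$.

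**Key words.** indefinite least squares problem, downdating, hyperbolic rotation, hyperbolic QR factorization, Householder transformation, lower bound

**AMS subject classifications.** 65F25, 65F20, 15A23, 68Q17

## 1. Introduction

The indefinite least squares problem asks for a minimizer of $(b-Ax)^TJ(b-Ax)$, where $A\in\mathbb R^{m\times n}$, $J=\operatorname{diag}(I_p,-I_q)$, $m=p+q$, and $A^TJA$ is positive definite. Bojanczyk, Higham, and Patel [1] solve it in two stages. An orthogonal factorization of the first $p$ rows brings the matrix to the form

$$
A=\begin{bmatrix}R_1\\0\\A_2\end{bmatrix},\qquad R_1\in\mathbb R^{n\times n}\text{ upper triangular},\quad A_2\in\mathbb R^{q\times n}. \tag{1.1}
$$

The block $A_2$ is then eliminated, with one Householder transformation and one hyperbolic rotation for each column. This second stage is a block downdate of a Cholesky factorization. It is our subject, and we call it the standard method.

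Hyperbolic rotations can have large norm, so there is reason to use few of them. In [1, sect. 3] their number, $n$, is described in passing as the minimum. This is correct for column-by-column elimination, but not for arbitrary products of transformations: by the hyperbolic CS decomposition [5], [7], $q$ rotations are always enough. That decomposition has dense orthogonal factors, however, and it does not tell us how much orthogonal work is really needed.

The closest earlier work is that of Stewart and Van Dooren [7]. They show that the rotations in the hyperbolic CS decomposition are the smallest possible, in a sum-of-squares sense, within a broad class of factorizations. Their theorem concerns the sizes of the rotations, whereas ours concern the length of the factorization. For $q=1$, the device of Gill, Golub, Murray, and Saunders [3] of passing through Hessenberg form leads to a downdate with one hyperbolic and $2n-2$ Givens rotations. The later papers of Xu [8] and Grcar [4] deal with stability and perturbation theory. Counting parameters, a standard technique in algebraic complexity [2, Chap. 5], shows that $nq$ plane rotations are generically needed. We know of no earlier lower bound for this problem that goes beyond that count.

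In this work we bound the *excess*, meaning the number of parameters beyond $nq$, of an elimination with at most $n-d$ hyperbolic rotations, where $1\le d\le n-q$. Let $C=A_2R_1^{-1}$. Our results, all for exact arithmetic, are as follows.

1. For almost every $C$ the excess is at least $\max(d,(q+d)/2)$, whatever the order and size of the transformations. So $n$ is indeed the minimum among methods as cheap as the standard one. For $q=1$ the bound is attained.
2. For almost every $C$ the least excess under the nonoverlap condition of [1, sect. 4.1] is exactly $qd$.
3. With overlap, an excess of at most $(q+d)\sqrt{2q}$ is achievable for every $C$. In particular, $q$ hyperbolic rotations suffice at $1+\sqrt{2/q}$ times the standard cost.
4. If every hyperbolic rotation must satisfy $|s/c|\le K\|C\|_2$ for a fixed $K\ge1$, then the worst-case excess is at least $\max(q+d-1,\,d\sqrt q/8)$. The standard method and both of our methods satisfy this condition with $K=1$. Within this class the third result is therefore optimal up to a constant factor when $d\ge q$.

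Section 2 defines the model and section 3 gives the two constructions. The lower bounds are proved in section 4, and section 5 collects the conclusions and says what remains open.

## 2. Reductions and their cost

Let $A$ have the form (1.1), with $p\ge n$. Definiteness of $A^TJA$ means that $R_1$ is nonsingular and

$$
\rho:=\|C\|_2<1,\qquad C=A_2R_1^{-1}.
$$

Rows $1{:}p$ are called *upper* and rows $p+1{:}m$ *lower*. We allow two kinds of transformation $G$, each satisfying $G^TJG=J$.

- A hyperbolic rotation $\begin{bmatrix}c&-s\\-s&c\end{bmatrix}$, with $c=\sqrt{1+s^2}$, acts on one upper and one lower row. Its cost is $1$.
- A Householder transformation $I-2vv^T$ has a unit vector $v$ with $k\ge2$ nonzero entries, either all upper or all lower. It acts on these $k$ rows, and its cost is $k-1$.

Sign changes are free, as are interchanges of two upper rows or of two lower rows. A Givens rotation therefore costs at most $1$. The free operations can always be moved to the end of a product. Accordingly, a *reduction* of $A$ is a sequence $G_1,\dots,G_N$ of transformations such that

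$$
WA=\Pi\begin{bmatrix}R\\0\end{bmatrix},\qquad W=G_N\cdots G_1, \tag{2.1}
$$

where $R\in\mathbb R^{n\times n}$ is upper triangular and $\Pi$ permutes the upper rows. The transformations may depend on $A$ in any way, and the zero rows in (1.1) may be used as workspace.

The *cost* of a reduction is the sum of the costs of its factors, and its *excess* is the cost minus $nq$. The cost is the number of parameters in the factored form of $W$. Applying this form to a right-hand side takes between four and eight flops per unit of cost. We do not charge for finding the transformations. The standard method has cost at most $nq$.

Two classes of reductions will be important. A reduction is *nonoverlapping* if, from its first hyperbolic rotation to its last, no upper row is acted on more than once. This is the condition behind the error analysis in [1, sect. 4.1]. A reduction is *$K$-bounded* if each of its hyperbolic rotations satisfies

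$$
|s/c|\le K\rho. \tag{2.2}
$$

For $p=n$ the hyperbolic CS decomposition gives $\|W\|_2^2=(1+\rho)/(1-\rho)$. In that case $1$-boundedness says that no single rotation has larger norm than the whole transformation $W$.

Postmultiplying (2.1) by $R_1^{-1}$ preserves triangularity and leaves $C$ unchanged. From now on we therefore take

$$
R_1=I_n,\qquad A_2=C,\qquad R^TR=I-C^TC.
$$

We call $C$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $C$ is generic, and every submatrix of a generic matrix has full rank.

The upper row that enters a hyperbolic rotation is called its *pivot row*.

**Lemma 2.1.** *In any reduction, the rows of $C$ lie in the span of the pivot rows.*

*Proof.* A rotation with pivot row $y$ replaces a lower row $z$ by $z'=cz-sy$, so $z\in\operatorname{span}(z',y)$. Householder transformations preserve the span of the lower rows. Now work backwards from the final lower block, which is zero. □

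A generic $C$ thus needs at least $\min(n,q)$ hyperbolic rotations. We assume henceforth that $1\le q\le n$ and $0\le d\le n-q$.

## 3. Methods with fewer hyperbolic rotations

Put $\nu=q+d$. Both of our methods eliminate the first $\nu$ columns of $C$ with $q$ hyperbolic rotations and treat the other $n-\nu$ columns by standard steps.

We first check that the standard steps satisfy (2.2) with $K=1$. Suppose that the upper block is triangular, that its $j$th row is still $e_j^T$, and that the lower block vanishes in columns $1{:}j-1$. Let $\sigma$ be the norm of column $j$ of the lower block. Then $1-\sigma^2$ is the $j$th pivot in the $LDL^T$ factorization of $I-C^TC$, so it is at least the smallest eigenvalue, $1-\rho^2$. The rotation for column $j$ therefore exists and has $|s/c|=\sigma\le\rho$.

### 3.1. A nonoverlapping method

Consider a $q\times\nu$ upper trapezoidal matrix stacked on a $d\times\nu$ upper trapezoidal matrix. The stack can be made triangular by $qd$ Givens rotations: for $i=1{:}d$, rotate row $q+i$ against rows $i,\dots,q+i-1$ in turn. We call this *merging*.

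Choose a $q$-dimensional subspace of $\mathbb R^\nu$ containing the rows of $C(:,1{:}\nu)$. By QR factorization, this subspace and its orthogonal complement have orthonormal bases forming the rows of upper trapezoidal matrices $Y_1$ and $Y_2$. Then

$$
Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}\text{ is orthogonal},\qquad C(:,1{:}\nu)=C'Y_1,\qquad \|C'\|_2\le\rho .
$$

Merging turns $Y$ into a diagonal matrix of signs. Reversing the merge therefore turns $I_\nu$ into $Y$.

**Algorithm 1.** *This algorithm constructs a nonoverlapping reduction with at most $n-d$ hyperbolic rotations.*

1. Transform rows $1{:}\nu$ from $[\,I_\nu\ \ 0\,]$ to $[\,Y\ \ 0\,]$.
2. Apply to rows $1{:}q$ and the lower rows the transformations that the standard method generates for $\begin{bmatrix}I_q\\C'\end{bmatrix}$.
3. Eliminate columns $\nu+1{:}n$ of the lower block by standard steps.
4. Merge rows $1{:}\nu$.

In columns $1{:}\nu$, step 2 annihilates the lower block and premultiplies $Y_1$ by an upper triangular matrix. The product is upper trapezoidal, so step 4 is possible. Steps 3 and 4 act on disjoint rows and commute, so the observation on standard steps applies to step 3 as well as to step 2. The reduction is thus $1$-bounded. No upper row is used twice in steps 2 and 3. The cost is at most

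$$
qd+q^2+q(n-\nu)+qd=nq+qd. \tag{3.1}
$$

For $q=1$ and $d=n-1$ this is essentially the Hessenberg technique of [3].

### 3.2. A blocked method

We can do better by keeping the upper block only block triangular until the end. Divide $1{:}\nu$ into $\beta=\lceil\nu/k\rceil$ consecutive blocks of size at most $k$. Call the first row of each block its *leader*, and write $X$ for the current leading $\nu\times\nu$ submatrix.

**Algorithm 2.** *This algorithm constructs a reduction with at most $n-d$ hyperbolic rotations, using block size $k$.*

1. For $i=1{:}q$, do the following.
   - (a) Solve $w^TX=z_i$, where $z_i=C(i,1{:}\nu)$.
   - (b) In each block, apply to the rows and to $w$ a Householder transformation that zeros the entries of $w$ other than that of the leader. Let $\widetilde w\in\mathbb R^\beta$ hold the remaining entries.
   - (c) Apply to the leaders and row $p+i$ the reduction of $\begin{bmatrix}I_\beta\\\widetilde w^T\end{bmatrix}$ with one hyperbolic rotation given by Algorithm 1.
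2. Triangularize the diagonal blocks of $X$ by Householder transformations.
3. Eliminate columns $\nu+1{:}n$ of the lower block by standard steps.

At the start of pass $i$ we have $X^TX=I-\sum_{l<i}z_l^Tz_l$, which is positive definite. Since $\sum_l z_l^Tz_l\preceq\rho^2I$ and $\rho<1$, we have $z_i^Tz_i\preceq\rho^2X^TX$, and so $\|w\|_2\le\rho$. Hence step 1(c) is possible and its rotation satisfies $|s/c|\le\rho$. In columns $1{:}\nu$ that step annihilates $z_i$ and premultiplies the matrix of leaders by an upper triangular matrix. Therefore $X$ remains block upper triangular.

A pass costs at most $(\nu-\beta)+(2\beta-1)$, and step 2 costs at most $\nu(k-1)/2$. The excess is at most

$$
q(\beta-1)+\frac{\nu(k-1)}2\le\nu\Big(\frac qk+\frac{k-1}2\Big). \tag{3.2}
$$

For $k=\lceil\sqrt{2q}\,\rceil$ each term in parentheses is at most $\sqrt{q/2}$. We have proved the following result, which is summarized in Table 3.1.

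**Theorem 3.1.** *Every $A$ has a $1$-bounded nonoverlapping reduction with at most $n-d$ hyperbolic rotations and excess at most $qd$. It also has a $1$-bounded reduction with at most $n-d$ hyperbolic rotations and excess at most $(q+d)\sqrt{2q}$.*

**Table 3.1.** *Upper bounds for the three methods.*

| | Standard | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| Hyperbolic rotations | $n$ | $n-d$ | $n-d$ |
| Cost | $nq$ | $nq+qd$ | $nq+(q+d)\sqrt{2q}$ |
| Cost for $n=1000$, $q=50$, $d=950$ | 50,000 | 97,500 | 59,450 |

## 4. Lower bounds

Each lower bound comes from differentiating a reduction with respect to $C$. The transformations need $nq$ parameters to follow changes in $C$. We show that they need further parameters to keep the result triangular.

### 4.1. Differentiating a reduction

We have not assumed that the transformations depend smoothly on $C$, so we differentiate algebraically. A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ such that $\partial(\alpha\alpha')=(\partial\alpha)\alpha'+\alpha\,\partial\alpha'$. It vanishes on $\mathbb Q$, and we apply it to matrices entrywise. Arbitrary values on a transcendence basis of $\mathbb R$ over $\mathbb Q$ extend to a unique derivation [6, Chap. VIII, sect. 5].

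Let $C$ be generic and extend its entries to a transcendence basis. Let $\mathcal D$ be the real vector space of derivations that vanish on the other basis elements. Then

$$
\partial\mapsto\partial C\quad\text{is an isomorphism from }\mathcal D\text{ onto }\mathbb R^{q\times n}. \tag{4.1}
$$

One may think of $\partial$ as differentiation in the direction $\partial C$. For any fixed matrix $X$, the map $\partial\mapsto\partial X$ is linear.

Write $x\wedge y=xy^T-yx^T$. For a hyperbolic rotation $G$ in rows $i$ and $j$, the matrix $G^TJ\partial G$ is skew-symmetric and supported in those rows and columns. It lies in $\mathcal E(G):=\operatorname{span}(e_i\wedge e_j)$. For $G=I-2vv^T$, the identity $v^T\partial v=0$ gives $G^T\partial G=2v\wedge\partial v$. Thus $G^TJ\partial G=\pm G^T\partial G$ lies in

$$
\mathcal E(G):=\{v\wedge x:\operatorname{supp}x\subseteq\operatorname{supp}v\}.
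$$

In both cases $\dim\mathcal E(G)$ is the cost of $G$. In particular, the requirement $\partial G=0$ imposes at most that many linear conditions on $\partial$.

Put $W_t=G_t\cdots G_1$, with $W_0=I$. By the product rule,

$$
\Omega(\partial):=W^TJ\partial W\ \in\ \mathcal E:=\sum_{t=1}^N W_{t-1}^T\,\mathcal E(G_t)\,W_{t-1}, \tag{4.2}
$$

and $\dim\mathcal E$ is at most the cost of the reduction. Differentiating (2.1) and premultiplying by $W^TJ$ gives

$$
\Omega A+J\partial A=JAF,\qquad F=R^{-1}\partial R.
$$

The upper rows of $\Omega A$ therefore form the matrix $\begin{bmatrix}F\\0\end{bmatrix}$, and $F$ is upper triangular. With $\omega_j=\Omega(j,p+1{:}m)$, this yields

$$
\Omega(j,i)=-\omega_jC(:,i)\qquad\text{for } i\le n,\quad i<j\le p. \tag{4.3}
$$

If $\Omega(\partial)=0$, then $F=0$ and so $\partial C=0$. Hence the matrices $\Omega(\partial)$ form an $nq$-dimensional subspace of $\mathcal E$, all of whose elements satisfy (4.3). This already shows that the cost $nq$ of the standard method is optimal for generic $C$.

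### 4.2. Arbitrary reductions

**Theorem 4.1.** *Let $C$ be generic and $d\ge1$. Every reduction with at most $n-d$ hyperbolic rotations has excess at least $\max(d,(q+d)/2)$.*

*Proof.* We construct a subspace of $\mathcal E$ of dimension $\mu\ge\max(d,(q+d)/2)$ in which only the zero matrix satisfies (4.3). It then follows that $\dim\mathcal E\ge nq+\mu$.

*The number $\mu$.* Partition $1{:}m$ into the singletons $\{1\},\dots,\{n\}$ and the *main class* $n+1{:}m$. At step $t$, unite all classes containing a row on which $G_t$ acts. The class containing $m$ is always called main. Then $W_t$ is block diagonal with respect to the current partition.

Only one class remains at the end. Indeed, if a class $S\subseteq\{1,\dots,n\}$ remained, the lower rows of (2.1) would give $W_{22}C(:,S)=0$, where $W_{22}$ is the trailing $q\times q$ block of $W$. This block is nonsingular because $WJW^T=J$, so $C$ would have a zero column.

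The number of classes thus falls by $n$. A hyperbolic rotation lowers it by at most one, and a lower Householder transformation does not change it. Let $\mu$ be the total decrease due to upper Householder transformations. Then $\mu\ge d$.

Let $u$ be the number of rows among $1{:}n$ that are first acted on by a Householder transformation. Each of the other $n-u$ rows supplies a pivot row of the form $e_j^T$. Delete the corresponding columns and apply Lemma 2.1 to obtain

$$
\min(q,u)\le(n-d)-(n-u)=u-d.
$$

Since $d\ge1$, this forces $u\ge q+d$. A Householder transformation that is the first to act on $u'\ge1$ of the rows $1{:}n$ lowers the number of classes by at least $\max(1,u'-1)\ge u'/2$. Hence $\mu\ge(q+d)/2$.

*The subspace.* Suppose that an upper Householder transformation $G_t=I-2vv^T$ unites classes $S_0,\dots,S_r$. If the main class is among them, take it to be $S_0$. Split $v=v_0+\dots+v_r$ according to these classes, and put $w_i=W_{t-1}^Tv_i$ and $w=\sum_iw_i$. Then $w_i$ is supported in $S_i$, and

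$$
w_i^TJw_i=\|v_i\|_2^2>0.
$$

Select the $r$ matrices $w_i\wedge w$, $i=1{:}r$. They belong to $\mathcal E$, and $\mu$ matrices are selected in all. Those selected at step $t$ have three properties.

- (i) They are supported in the rows and columns of the class just formed.
- (ii) They vanish on $M\times M$, where $M$ is the main class before step $t$.
- (iii) For $i,l\ge1$, the $(S_i,S_0)$ block of $w_l\wedge w$ is that of $w_iw_0^T$ if $l=i$, and is zero otherwise.

The selected matrices are linearly independent. To see this, apply (i) and (iii) at the last step that contributes to a given linear combination.

Let $\Omega$ be any combination of the selected matrices and let $j\le n$. Let $M$ be the main class just before the step at which $j$ joins it. Form $x^T$ from row $j$ of $\Omega$ by zeroing the entries outside $M$. Earlier steps contribute nothing to $x$, by (i), and later steps contribute nothing, by (ii). So $x$ is zero or a multiple of the vector $w_0$ of that step, and

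$$
x^TJx\ge0. \tag{4.4}
$$

*Use of (4.3).* Suppose that $\Omega$ also satisfies (4.3). By (ii), $\Omega(n+1{:}m,n+1{:}m)=0$, so $\omega_l=0$ for $n<l\le p$. Assume that some $\omega_j$ with $j\le n$ is nonzero, and take the largest such $j$. For $j<l\le p$, equation (4.3) gives $\Omega(j,l)=-\Omega(l,j)=0$. Row $j$ of $\Omega$ is therefore

$$
[\,-\omega_jC(:,1{:}j-1)\quad 0\quad \omega_j\,].
$$

The class $M$ contains all the lower indices, so

$$
x^TJx\le\|\omega_jC\|_2^2-\|\omega_j\|_2^2<0,
$$

contradicting (4.4). Hence $\omega_j=0$ for all $j\le p$. Now (4.3) and skew-symmetry give $\Omega=0$. □

### 4.3. Nonoverlapping reductions

**Theorem 4.2.** *Let $C$ be generic. Every nonoverlapping reduction with at most $n-d$ hyperbolic rotations has excess at least $qd$.*

*Proof.* An upper Householder transformation lying between the first and last hyperbolic rotations commutes with all the other transformations in that stretch. Upper and lower Householder transformations always commute. We can therefore write $W=V_3V_2V_1$, where $V_1$ and $V_3$ are products of upper Householder transformations and $V_2$ contains all the other factors. Let $T_i$ be the cost of $V_i$.

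The lower rows of $V_2V_1A$ vanish, and the trailing $q\times q$ block of $V_2V_1$ is nonsingular. Hence $\partial V_1=\partial V_2=0$ implies $\partial C=0$. These equations can be enforced by $T_1+T_2$ linear conditions, so (4.1) gives $T_1+T_2\ge nq$.

Let $Y$ consist of the first $n$ columns of $V_3^T\Pi$. Its lower rows vanish, and $V_1A=V_2^{-1}YR$. Let $\mathcal I$ be the set of upper rows on which $V_2$ acts, so that $|\mathcal I|\le n-d$. The lower rows of the last equation give

$$
Z:=CR^{-1}=P\,Y(\mathcal I,:),\qquad P\in\mathbb R^{q\times|\mathcal I|}.
$$

At most $T_3+q(n-d)$ linear conditions ensure that $\partial V_3=0$ and $\partial P=0$, and hence that $\partial Z=0$. From $R^TR=I-C^TC$ we have $(RR^T)^{-1}=I+Z^TZ$. Thus $\partial Z=0$ implies

$$
0=\partial(RR^T)=R(F+F^T)R^T.
$$

Since $F=R^{-1}\partial R$ is triangular, it is zero, and so $\partial C=\partial(ZR)=0$. By (4.1), $T_3+q(n-d)\ge nq$, that is, $T_3\ge qd$. □

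### 4.4. Products of orthogonal transformations

The square root bound rests on a lemma about orthogonal transformations alone. In this subsection we regard rows as vectors in $\mathbb R^n$. Let

$$
X_0=\begin{bmatrix}I_n\\0\end{bmatrix}\in\mathbb R^{p\times n},\qquad X_t=(I-2v_tv_t^T)X_{t-1},\quad t=1{:}N,
$$

where the $v_t$ are unit vectors. Let $U_t$ be the span of the rows of $X_{t-1}$ indexed by $\operatorname{supp}v_t$, and let $w_t=X_{t-1}^Tv_t\in U_t$. Step $t$ adds a multiple of $w_t$ to each of these rows and preserves their span. Define

$$
\Gamma_t=\{w_t\wedge x:x\in U_t\},\qquad \ell=\dim(\Gamma_1+\dots+\Gamma_N). \tag{4.5}
$$

**Lemma 4.3.** *Let $C\in\mathbb R^{q\times n}$ be generic and $d\ge1$. Suppose that the rows of $C$ lie in the span $D$ of at most $n-d$ vectors, each of which is a row of some $X_t$. Then*

$$
\ell\ge q+d-1\qquad\text{and}\qquad \ell\ge d\sqrt q/8 .
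$$

*Proof of the first bound.* We maintain a partition of $1{:}n$, initially into singletons, such that every row of $X_t$ is supported in one class and $\Gamma_1+\dots+\Gamma_t$ consists of block diagonal matrices.

If $w_t=0$, nothing changes. Otherwise let $S_0,\dots,S_r$ be the classes supporting the nonzero rows involved in step $t$, numbered so that $w_t$ is nonzero on $S_0$. Choose such a row $x_i$ in each $S_i$, $i=1{:}r$. Their $(S_0,S_i)$ blocks show that the matrices $w_t\wedge x_i$ are independent modulo the block diagonal matrices. The dimension of the sum therefore rises by at least $r$, and we unite the $r+1$ classes.

For the final partition, $\ell\ge\sum_S(|S|-1)$. Since $C(:,S)$ has full rank, at least $\min(q,|S|)$ of the vectors spanning $D$ are nonzero and supported in $S$. Hence $d\le\sum_S\max(|S|-q,0)$. Some class must then have more than $q$ elements, and $\ell\ge d+q-1$ follows. □

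*Proof of the second bound.* The plan is to impose few linear conditions on $\partial$ while forcing the rows of $\partial C$ into a space only slightly larger than $D$. Put $\theta=\sqrt{q/2}$.

We pass through $t=0,\dots,N$, maintaining a shrinking subspace $\mathcal D'\subseteq\mathcal D$ and a growing subspace $B\subseteq\mathbb R^n$. Initially $\mathcal D'=\mathcal D$ and $B=0$. Let $V=\mathbb R^n/B$. We identify skew-symmetric matrices with $\Lambda^2\mathbb R^n$ and use a bar for images in $V$ or $\Lambda^2V$. Let

$$
L=\bar\Gamma_1+\dots+\bar\Gamma_t\subseteq\Lambda^2V.
$$

We preserve the properties

$$
\partial B\subseteq B,\qquad\partial L\subseteq L\qquad\text{for all }\partial\in\mathcal D'. \tag{4.6}
$$

The first inclusion lets $\partial$ act on $V$ and $\Lambda^2V$, which gives meaning to the second. By the product rule, such inclusions need only be checked on a spanning set.

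Call $x\in\mathbb R^n$ *fixed* if $\partial x\in B+\operatorname{span}(x)$ for all $\partial\in\mathcal D'$. A fixed vector stays fixed when $\mathcal D'$ shrinks or $B$ grows. Call $x$ *accessible* if $\bar x$ is a multiple, possibly zero, of some $\bar e_i$, or if $\bar x\wedge\bar y$ is a nonzero element of $L$ for some $y$. Multiples of accessible vectors are accessible.

*Step 1: for any $B$, all rows of $X_0,\dots,X_t$ are accessible.* This is clear for $X_0$. Proceed by induction, and let $x$ be a row produced at step $j\le t$. If $\bar w_j=0$ or $\dim\bar U_j\le1$, then $\bar x$ is a multiple of the image of a row of $X_{j-1}$. Otherwise $\bar w_j\wedge\bar y\ne0$ for some $y\in U_j$, so $w_j$ is accessible. Then either $\bar x$ is a multiple of $\bar w_j$, or $\bar x\wedge\bar w_j$ is a nonzero element of $\bar\Gamma_j$.

*Step 2: a procedure that fixes an accessible vector $x$.* If $\bar x$ is a multiple of some $\bar e_i$, then $x$ is already fixed. Otherwise choose $y$ with $0\ne\bar x\wedge\bar y\in L$, and put

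$$
\tau=\dim\big(L\cap(\bar x\wedge V+\bar y\wedge V)\big).
$$

By (4.6), $\partial(\bar x\wedge\bar y)=\partial\bar x\wedge\bar y+\bar x\wedge\partial\bar y$ lies in this intersection. At most $\tau-1$ linear conditions on $\partial$ make it a multiple of $\bar x\wedge\bar y$. Taking exterior products with $\bar x$ and with $\bar y$ then shows that $\partial\bar x$ and $\partial\bar y$ lie in $\operatorname{span}(\bar x,\bar y)$. One further condition fixes $x$. We impose these conditions, at most $\tau$ in all, on $\mathcal D'$.

If $\tau>\theta$, we also replace $B$ by $B+\operatorname{span}(x,y)$, and we say that this call of the procedure is *large*. The replacement preserves (4.6). It lowers $\dim L$ by exactly $\tau$, because the induced map on $\Lambda^2V$ has kernel $\bar x\wedge V+\bar y\wedge V$.

*Step 3: advancing from $t-1$ to $t$.* At the start of the step put $\delta_t=\dim(L+\bar\Gamma_t)-\dim L$. This is no larger than the corresponding increase before taking quotients, so $\sum_t\delta_t\le\ell$. If $\delta_t=0$, there is nothing to do. Otherwise $\bar w_t\neq0$ and there are two cases.

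- If $\bar\Gamma_t\cap L\ne0$, then $w_t$ is accessible. Choose $\delta_t$ of the rows $x_i$ of $X_{t-1}$ involved in the step so that the $\bar w_t\wedge\bar x_i$ span $\bar\Gamma_t$ modulo $L$. Apply Step 2 first to $w_t$ and then to each $x_i$.
- If $\bar\Gamma_t\cap L=0$, then $\dim\bar U_t=\delta_t+1$. Apply Step 2 to $\delta_t+1$ involved rows $x_i$ of $X_{t-1}$ whose images span $\bar U_t$. Now $\partial\bar w_t\in\bar U_t$, so at most $\delta_t$ additional conditions fix $w_t$.

By Step 1, the rows $x_i$ remain accessible even if $B$ grows during these calls. In both cases $L+\bar\Gamma_t$ is now spanned by $L$ and the elements $\bar w_t\wedge\bar x_i$, whose factors are fixed. We may therefore replace $L$ by $L+\bar\Gamma_t$ and retain (4.6). The step uses at most $2\delta_t$ calls and $\delta_t$ additional conditions, and the replacement raises $\dim L$ by at most $\delta_t$.

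*Step 4: fixing $D$.* When $t=N$, choose a basis of $D$ from its given spanning rows and fix each member. Multiples of coordinate vectors need no call. By Step 1 with $B=0$, every other member lies in the range of a matrix in $\Gamma_1+\dots+\Gamma_N$. That space has a basis of $\ell$ matrices of rank two, so all these ranges lie in one space of dimension at most $2\ell$. Hence at most $2\ell$ calls are needed.

*Step 5: counting.* There are at most $4\ell$ calls in all. Those that are not large impose at most $4\theta\ell$ conditions. The dimension of $L$ starts at zero and its increases total at most $\ell$, so the values of $\tau$ in the large calls sum to at most $\ell$. There are consequently at most $\ell/\theta$ large calls. Including the additional conditions of Step 3, we obtain

$$
\dim\mathcal D'\ge nq-4\theta\ell-2\ell,\qquad \dim B\le2\ell/\theta .
$$

The rows of $C$ lie in $D$, which has a basis of fixed vectors. So for $\partial\in\mathcal D'$ the rows of $\partial C$ lie in $D+B$. By (4.1),

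$$
\dim\mathcal D'\le q\,(n-d+2\ell/\theta).
$$

Combining the inequalities gives

$$
qd\le\ell\,(4\theta+2q/\theta+2)=\ell\,(4\sqrt{2q}+2)\le8\ell\sqrt q. \qquad\square
$$

### 4.5. Bounded reductions

We apply Lemma 4.3 by letting the lower block tend to zero. In the limit the upper rows undergo only orthogonal transformations, and these must return them to their starting position up to order and sign.

**Theorem 4.4.** *Let $C$ be generic, $d\ge1$, and $K\ge1$. For all sufficiently small $\epsilon>0$, every $K$-bounded reduction of*

$$
\begin{bmatrix}I_n\\0\\\epsilon C\end{bmatrix}
$$

*with at most $n-d$ hyperbolic rotations has excess at least $\max(q+d-1,\ d\sqrt q/8)$.*

*Proof.* Suppose that such reductions, of cost at most $T$, exist for a sequence $\epsilon\to0$. It suffices to show that $T-nq$ satisfies the stated bound.

Each reduction has at most $T$ factors. After passing to a subsequence, we may assume that $N$, $\Pi$, the types of the factors, and the rows on which they act do not depend on $\epsilon$. We may also assume that the Householder vectors converge. The support of a limit vector may be smaller, which can only lower the cost. By (2.2), each rotation has $c_t\to1$ and $s_t=O(\epsilon)$, so we may assume that $s_t/\epsilon\to\sigma_t$. From here on, $G_t$ denotes the limit of a Householder factor, restricted to the block on which it acts.

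By induction on $t$, the upper block after step $t$ has a limit $X_t$, and the lower block divided by $\epsilon$ has a limit $Z_t$. An upper Householder step premultiplies $X_{t-1}$ by $G_t$, and a lower one premultiplies $Z_{t-1}$ by $G_t$. A hyperbolic step in rows $i$ and $p+j$ becomes

$$
X_t=X_{t-1},\qquad Z_t=Z_{t-1}-\sigma_t\,e_jX_{t-1}(i,:). \tag{4.7}
$$

We have $Z_0=C$ and $Z_N=0$. Running the recurrence for $Z_t$ backwards shows two things. First, the rows of $C$ lie in the span of the at most $n-d$ rows $X_{t-1}(i,:)$ appearing in (4.7). Lemma 4.3 therefore applies to the sequence of upper Householder steps. Second, $C$ is a polynomial with rational coefficients in the $\sigma_t$ and the entries of the $G_t$.

Let $\mathcal P$ be the direct sum of the spaces $\mathcal E(G_t)$ for the Householder steps and one copy of $\mathbb R$ for each hyperbolic step. Then $\dim\mathcal P\le T$. By the second observation and (4.1), the linear map

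$$
\mathcal D\to\mathcal P,\qquad\partial\mapsto\big((G_t^T\partial G_t)_t,\ (\partial\sigma_t)_t\big), \tag{4.8}
$$

is injective. For an element of $\mathcal P$ with Householder components $\Theta_t$, define

$$
\Phi=\sum_{t\text{ upper}}X_{t-1}^T\Theta_tX_{t-1}.
$$

This is a linear map from $\mathcal P$ onto the sum of the spaces $\Gamma_t$ in (4.5), so it has rank $\ell$. By the product rule, its value on the image of $\partial$ under (4.8) is $X_N^T\partial X_N$.

Up to a row permutation, $X_N$ is upper trapezoidal, and its columns are orthonormal. Its entries are therefore $0$ and $\pm1$, so $\partial X_N=0$. Thus the kernel of $\Phi$ contains the $nq$-dimensional image of (4.8). It follows that $T\ge nq+\ell$, and Lemma 4.3 completes the proof. □

For $p=n$ the hypothesis of $K$-boundedness can be replaced by a bound on growth. Suppose that the 2-norm of the lower block never exceeds $\gamma$ times its initial value $\rho$. The upper block $X$ is square and always satisfies $X^TX\succeq(1-\rho^2)I$, so every pivot row $y$ has norm at least $\sqrt{1-\rho^2}$. From $(s/c)y=z-z'/c$ we obtain

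$$
|s/c|\le\frac{2\gamma\rho}{\sqrt{1-\rho^2}}.
$$

So if a method with $p=n$ beats the bound of Theorem 4.4 on every input, then the block it eliminates must grow by an unbounded factor. This happens even on problems for which $A^TJA$ is arbitrarily close to the identity.

## 5. Conclusions

Consider reductions with at most $n-d$ hyperbolic rotations, where $1\le d\le n-q$. Three conclusions follow from Theorem 3.1 and the lower bounds.

First, for generic $C$ the standard method has the least possible cost, and no reduction of that cost uses fewer than $n$ hyperbolic rotations. For a generic rank-one downdate the whole trade-off is known: with at most $h$ hyperbolic rotations, $1\le h\le n$, the least cost is exactly $2n-h$.

Second, for generic $C$ the least cost of a nonoverlapping reduction is exactly $nq+qd$, and overlap can lower it. For example, let $n=6$ and $q=2$, and allow two hyperbolic rotations. Every nonoverlapping reduction then costs at least $20$, while Algorithm 2 with $k=2$ costs at most $19$.

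Third, for any fixed $K\ge1$ and $d\ge q$, the least worst-case excess of a $K$-bounded method lies between $d\sqrt q/8$ and $3d\sqrt q$. Each rotation saved then costs of order $\sqrt q$ parameters on average, although for $d=1$ the least worst-case excess is exactly $q$.

We have not proved the square root bound for rotations of unrestricted size, where our best bound is Theorem 4.1. For $K$-bounded reductions our bounds also leave a gap when $1\ll d\ll q$. The lower bounds start from the triangular form (1.1), so they do not cover methods that redesign the initial orthogonal factorization. Finally, Algorithms 1 and 2 serve to establish the counts. Generating their transformations takes additional arithmetic, and we make no claim about their behavior in floating point arithmetic.
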